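# Non-Gaussian Johnson–Lindenstrauss transforms preserve differential privacy in every dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocki, Blum, Datta and Sheffet showed that multiplying a data matrix by a secret Gaussian Johnson–Lindenstrauss (JL) matrix is differentially private. They conjectured that uniform entries work as well, and asked about sparse transforms. We answer both questions for data with bounded leverage scores, without adding noise. Uniform entries, and all symmetric sub-Gaussian entries with a density of bounded variation, are private under the same condition as Gaussian entries, up to a constant. The condition does not involve the number of records or their dimension. For log-concave entries in this class, the worst-case privacy curve converges to exactly the Gaussian limit. For sparse transforms with continuous weights, we determine the required sparsity up to constants. The main tool is a dimension-free bound on how much one additional summand changes the law of a weighted sum of vectors.

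**Keywords:** Differential privacy, Johnson–Lindenstrauss, Sketching, Leverage scores, Universality, Fisher information

## 1. Introduction

A data matrix $X\in\mathbb R^{n\times d}$, with one row per individual, is often compressed to a sketch $\Pi X$ by a random matrix $\Pi\in\mathbb R^{m\times n}$. The sketch supports regression, covariance estimation and cut queries on graphs. When $\Pi$ is kept secret, its randomness can also provide differential privacy (Dwork et al., 2006).

To state this precisely, write $P\approx_{\varepsilon,\delta}Q$ if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. Let $\operatorname{lev}(X)=\max_i x_i^\top(X^\top X)^+x_i$ be the largest leverage score. A construction of $\Pi$ is *$(\varepsilon,\delta)$-private at leverage $h$ in dimension $d$* if
$$
\Pi X\approx_{\varepsilon,\delta}\Pi X' \tag{1}
$$
for every $n$, every $X\in\mathbb R^{n\times d}$ with $\operatorname{lev}(X)\le h$, and every $X'$ obtained by setting one row of $X$ to zero. A public, deterministic modification of bounded data enforces the leverage bound (Section 5). The Gaussian case is well understood.

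**Lemma 1 (Gaussian sketches; Blocki et al., 2012; Sheffet, 2019; Lev et al., 2025).** *A matrix with independent $N(0,1/m)$ entries is $(\varepsilon,\delta)$-private at leverage $h$ in every dimension if*
$$
h\le \frac{c\,\varepsilon}{\sqrt{m\log(1/\delta)}+\log(1/\delta)}. \tag{2}
$$

Blocki et al. discovered the phenomenon, Sheffet obtained the rate (2), and Lev et al. computed the Rényi divergences. The latter two state their bounds through row norms and the least singular value, which is equivalent after a change of basis. These proofs use the explicit density of a Gaussian vector.

Among their open problems, Blocki et al. conjectured that similar results hold for entries uniform on $[-1,1]$, and asked whether they hold for sparse transforms. Upadhyay (2014) gave counterexamples for several known sparse and fast transforms under a singular-value hypothesis. He also proposed a new fast transform whose privacy argument reduces to the Gaussian one. Lev et al. (2026) design another fast private sketching mechanism. Kenthapadi et al. (2013) and Stausholm (2021) use public projections and obtain privacy from added noise. To our knowledge, the conjecture on uniform entries has remained open.

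Central limit theorems for projections, such as that of Bubeck and Ganguly (2018), cannot give a dimension-free answer. If $X$ consists of $1/h$ copies of each basis vector, a row of $\Pi X$ has $d$ independent non-Gaussian coordinates. Its total variation distance from the matching Gaussian tends to one as $d$ grows.

> **Challenge:** Decide whether non-Gaussian and sparse JL matrices satisfy (1) under the Gaussian condition (2).

| Construction | Earlier work | This paper |
|---|---|---|
| Gaussian entries | private under (2) | included as a special case |
| Uniform entries | conjectured | private under (2), with the Gaussian limit curve |
| Regular entries (Definition 2) | – | private under (2) |
| $s$ regular weights per column, $s\le m/2$ | – | under (2), private iff $s\gtrsim hm\log(ds/\delta)$ |
| Entries with an atom | counterexamples for sign-based transforms | no dimension-free guarantee at any leverage |

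*Table 1: Privacy of JL constructions without added noise.*

Our contributions are as follows.

- *Privacy of JL.* Theorem 6 proves the conjecture for data of bounded leverage, which includes the graph mechanism of Blocki et al. Theorem 9 gives the sparsity threshold, and Theorem 10 gives the exact limiting privacy curve. Section 2.3 shows that (2) is optimal in the usual JL regime, and that large singular values cannot replace bounded leverage.
- *Technique.* Theorem 5 compares a weighted sum with and without one summand. It uses no Gaussian approximation and no bound on the least singular value of a random matrix. This is what removes the dimension.
- *Applications.* Proposition 14 gives private release of cuts and second moments with non-Gaussian and sparse sketches.

**Notations.** Unless stated otherwise, $\varepsilon\in(0,1]$ and $\delta,h\in(0,1/2]$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_k$ for the $L^k$ norm, and $\mathrm{TV}$ for total variation distance. The measure with density $1+Z$ with respect to $P$ is $(1+Z)P$. Positive constants $c,C$ depend only on the law of the entries and may change between occurrences.

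## 2. Dimension-free privacy of Johnson–Lindenstrauss transforms

**Definition 2 (Regular law).** The law $\nu$ of a real random variable $\xi$ is *regular* if both conditions hold:

1. $\xi$ is symmetric, $\mathbb E\xi^2=1$, and $\mathbb Ee^{\lambda\xi}\le e^{K^2\lambda^2/2}$ for some $K\ge1$ and all $\lambda$.
2. $\xi$ is distributed as $\zeta+\ell U$, where $U$ is uniform on $(-1,1)$ and independent of $(\zeta,\ell)$, $\ell>0$, and $\mathbb E\ell^{-\kappa}<\infty$ for some $\kappa>0$.

The second condition holds for every density of bounded variation (Section 3).

**Definition 3 (Dense construction).** The entries of $\sqrt m\,\Pi$ are independent with law $\nu$.

**Definition 4 (Sparse construction).** Split the $m$ rows into $s$ blocks of $B=m/s$ rows, called buckets. Independently for each column and block, choose one bucket uniformly and put the entry $\xi/\sqrt s$ there, with a fresh $\xi\sim\nu$. All other entries are zero.

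This is the block construction of Kane and Nelson (2014), with weights from $\nu$ in place of signs. For $s=m$ it is the dense construction. Scaling does not affect privacy, so we omit the factor $1/\sqrt s$ in privacy proofs.

Our main tool concerns a single row of the sketch.

> **Theorem 5 (One additional summand).** *Let $\xi_0,\dots,\xi_n$ be independent with a regular law, and let $h>0$. Let $x_0,\dots,x_n\in\mathbb R^d$ be such that $G=\sum_{i=1}^nx_ix_i^\top$ is invertible and $x_i^\top G^{-1}x_i\le h$ for $0\le i\le n$. Let $P$ be the law of $Y=\sum_{i=1}^n\xi_ix_i$, and $Q$ the law of $Y+\xi_0x_0$. Then there is a function $Z:\mathbb R^d\to[-\frac12,\frac12]$ with*
> $$\mathbb E_PZ=0,\qquad \|Z\|_{L^k(P)}\le Ckh\quad(k=1,2,\dots),\qquad \mathrm{TV}\big(Q,(1+Z)P\big)\le Ce^{-c/h}.$$

**Remark.** A fixed shift by $x_0$ changes the density by a relative amount of order $\sqrt h$. The theorem says that a hidden symmetric weight reduces this to order $h$. An exceptional mass is unavoidable, since for bounded weights $Q$ has larger support than $P$. The proof is in Section 4.

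Expanding the exponential and using $k!\ge(k/e)^k$, the moment bound gives
$$
\mathbb E_Pe^{\lambda Z}\le e^{C\lambda^2h^2}\qquad\text{for }|\lambda|\le c/h. \tag{3}
$$

> **Theorem 6 (Dense transforms).** *For every regular law there is $c>0$ such that, under (2), the dense construction is $(\varepsilon,\delta)$-private at leverage $h$ in every dimension.*

**Proof.** Label the rows $x_0,\dots,x_n$, where $x_0$ is the row set to zero. Restrict to the row space of $X$, which does not increase $d$. Since $x_0x_0^\top\preceq hX^\top X$, the matrix $G=X^\top X-x_0x_0^\top$ is invertible, and
$$
x_i^\top G^{-1}x_i\le h':=\frac h{1-h}\le2h\qquad(0\le i\le n). \tag{4}
$$
The two sketches have laws $P^{\otimes m}$ and $Q^{\otimes m}$, with $P,Q$ as in Theorem 5. If the constant in (2) is small enough, the total variation error in that theorem is at most $\delta/(4m)$. Now apply (3) and Lemma 7 with $s=m$. ∎

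The next lemma is the usual Rényi composition argument (Mironov, 2017).

**Lemma 7.** *Suppose that $|Z|\le\frac12$, $\mathbb E_PZ=0$, $\mathrm{TV}(Q,(1+Z)P)\le\delta/(4s)$, and*
$$\mathbb E_Pe^{\lambda Z}\le \exp(C_0\lambda^2h^2m/s)\qquad\text{for }|\lambda|\le c_0/h.$$
*If (2) holds with $c$ small enough in terms of $c_0,C_0$, then $P^{\otimes s}\approx_{\varepsilon,\delta}Q^{\otimes s}$.*

**Proof.** For $|\beta|\ge1$ and $|z|\le\frac12$, the second derivative of $(1+z)^\beta$ is at most $8\beta^2e^{2|\beta z|}\le16\beta^2\cosh(2\beta z)$. Hence
$$(1+z)^\beta\le1+\beta z+4(\cosh(2\beta z)-1).$$
Let $\widetilde Q=((1+Z)P)^{\otimes s}$ and $L=d\widetilde Q/dP^{\otimes s}$. Using $1+4(e^a-1)\le e^{4a}$ and independence,
$$\mathbb E_{P^{\otimes s}}L^\beta\le\exp(16C_0\beta^2mh^2)\qquad\text{for }1\le|\beta|\le c_0/(2h).$$
Put $\lambda=2\log(4/\delta)/\varepsilon$. By (2), both $\beta=1+\lambda$ and $\beta=-\lambda$ are allowed, and the right side is at most $e^{\lambda\varepsilon/2}$. Markov's inequality gives
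$$\widetilde Q(L>e^\varepsilon)\le\delta/4,\qquad P^{\otimes s}(L<e^{-\varepsilon})\le\delta/4.$$
Thus $P^{\otimes s}\approx_{\varepsilon,\delta/4}\widetilde Q$. Finally, $\mathrm{TV}(\widetilde Q,Q^{\otimes s})\le\delta/4$ and $(1+e^\varepsilon)\delta/4\le\delta$. ∎

### 2.1 Sparse transforms

We first extend Theorem 5 from one row to one block.

**Lemma 8.** *Let $\nu$ be regular, let $X,X'$ be as in (1), and let $Q,P$ be the respective laws of one block of their sparse sketches. For each $\gamma\in(0,\frac12]$ there is $Z$ with $|Z|\le\frac12$ and $\mathbb E_PZ=0$ such that*
$$
\mathbb E_Pe^{\lambda Z}\le e^{C\lambda^2h^2B}\quad\text{for }|\lambda|\le c/h,
$$
$$
\mathrm{TV}(Q,(1+Z)P)\le Ce^{-c/(hB)}+\mathbf 1_{\{B>1\}}\,d\,e^{-\gamma^2/(4hB)}.
$$

**Proof.** Use (4) and change basis so that $G=I$. Let $G_k$ be the sum of $x_ix_i^\top$ over the indices $i\ge1$ sent to bucket $k$. Call the bucket *good* if $G_k\succeq(1-\gamma)I/B$.

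The matrix Chernoff bound (Tropp, 2012) applies to a sum of independent positive semidefinite $d\times d$ matrices of norm at most $h'$. If the sum has mean $\mu I$, its least eigenvalue is below $(1-\gamma)\mu$ with probability at most $de^{-\gamma^2\mu/(2h')}$. So a bucket is bad with probability at most $de^{-\gamma^2/(4hB)}$. For $B=1$ it is always good.

Condition on the bucket choices of $x_1,\dots,x_n$. The buckets are now independent, with laws $P_k$ without $x_0$ and $Q_k$ with $x_0$. The two block laws are
$$\bigotimes_kP_k\qquad\text{and}\qquad\frac1B\sum_kP_1\otimes\cdots\otimes Q_k\otimes\cdots\otimes P_B.$$
For a good bucket, take $Z_k$ from Theorem 5 with parameter $h'B/(1-\gamma)\le4hB$. For a bad bucket, take $Z_k=0$, which has total variation error at most one.

Put $\bar Z=B^{-1}\sum_kZ_k$. Its total variation error is at most the average of the bucket errors. Independence and (3) give the exponential moment bound. Finally, average over the bucket choices and let $Z$ be the conditional expectation of $\bar Z$ given the block output under $X'$. Jensen's inequality and contraction of total variation preserve all the bounds. ∎

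> **Theorem 9 (Sparsity threshold).** *Let $\nu$ be regular and $s\le m/2$.*
>
> *(a) If (2) holds and $s\ge Chm\log(ds/\delta)$, the sparse construction is $(\varepsilon,\delta)$-private at leverage $h$ in dimension $d$.*
>
> *(b) If $d\ge2$ and it is $(\varepsilon,\delta)$-private at leverage $h$ for some finite $\varepsilon$, then $s\ge\frac16hm\log\frac{ds}{6\delta}$.*

**Proof.** For (a), take $\gamma=\frac12$ in Lemma 8. The error is at most $\delta/(4s)$, so Lemma 7 applies to the $s$ independent blocks.

For (b), put $N=\lceil1/h\rceil\le2/h$. Let $X$ contain $N$ copies of each basis vector and the row $x_0=(1,\dots,1)/\sqrt d$. Then $\operatorname{lev}(X)\le h$. Obtain $X'$ by setting $x_0$ to zero.

Let $E$ be the event that some row of the sketch has two equal nonzero entries. Under $X'$, given the bucket choices, the entries of a row are independent, and each is zero or has a density. So $E$ has probability zero.

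Under $X$, the event occurs almost surely if, in some block, the bucket of $x_0$ receives no copy of $e_{2j-1}$ or $e_{2j}$ for some $j$. These are $s\lfloor d/2\rfloor\ge sd/3$ independent events, each of probability
$$\pi=(1-1/B)^{2N}\ge 4^{-2N/B}\ge e^{-6/(hB)}.$$
Hence $\delta\ge1-e^{-\pi sd/3}$, which gives $\pi sd\le6\delta$. Take logarithms and use $B=m/s$. ∎

**Remark.** For $\delta\le1/36$ the two bounds agree up to a constant. At the largest leverage allowed by (2), order $\varepsilon\sqrt{m/\log(1/\delta)}\,\log(dm/\delta)$ nonzero entries per column suffice.

### 2.2 The exact privacy curve

A *Stein kernel* of $\nu$ is a function $\tau$ such that $\mathbb E[\xi g(\xi)]=\mathbb E[\tau(\xi)g'(\xi)]$ for all smooth Lipschitz $g$. Every regular log-concave law has one in $L^2(\nu)$, as Section 3 shows. For laws with such a kernel, the dependence on $\nu$ disappears in the limit.

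> **Theorem 10 (Universality).** *Let $\nu$ be regular with a Stein kernel in $L^2(\nu)$. Consider parameters $(m,s,h,d)$ with $h\to0$ and $mh^2/2\to\mu^2\in(0,\infty)$. Assume either that $s=m$, with $d$ arbitrary, or that $s/(hm\log(dm))\to\infty$. Let $\delta^*(\varepsilon)$ be the least $\delta\in[0,1]$ for which the construction is $(\varepsilon,\delta)$-private at leverage $h$ in dimension $d$. Then, for every $\varepsilon\ge0$,*
> $$\delta^*(\varepsilon)\longrightarrow\delta_\mu(\varepsilon):=\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\,\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big).$$

Here $\Phi$ is the standard normal distribution function, and $\delta_\mu$ is the curve of $\mu$-Gaussian differential privacy (Dong et al., 2022). Uniform and Gaussian sketches are therefore equally private in the limit, even when their output laws are nearly mutually singular. The proof is in Appendix A.

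### 2.3 Necessity of the assumptions

**Proposition 11 (Leverage).** *Let $0<\eta\le\frac12$ and $\delta\le\min\{\varepsilon^2,e^{-16}\}$. Suppose that a construction preserves each fixed squared norm within a factor $1\pm\eta$ with probability at least $1-\delta$. If it is $(\varepsilon,\delta)$-private at leverage $h$, then $h\le160\,\eta\varepsilon/\log(1/\delta)$.*

**Proof.** Put $N=\lceil1/h\rceil$ and $k=\lceil5\eta N\rceil$. For $N\le j\le N+k$, let $X_j$ have $j$ rows equal to $e_1$ and all other rows zero. The event $|\Pi X_je_1|^2>(1+\eta)N$ has probability at most $\delta$ for $j=N$, and at least $\frac12$ for $j=N+k$. Applying privacy $k$ times,
$$\tfrac12\le e^{k\varepsilon}(k+1)\delta\le e^{2k\varepsilon}\delta/\varepsilon\le e^{2k\varepsilon}\sqrt\delta.$$
So $k\ge\log(1/\delta)/(8\varepsilon)\ge2$. This also implies $k\le10\eta N\le20\eta/h$, and the claim follows. ∎

Dense regular constructions have $\eta=O(\sqrt{\log(1/\delta)/m})$ when $m\ge C\log(1/\delta)$, by Bernstein's inequality. In that range, and for $\delta$ as above, (2) is optimal up to a constant.

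**Proposition 12 (Atoms).** *Consider the dense construction with a law that has an atom of mass $a$, and put $p_0=\mathbb P(\xi\ne0)$. For any finite $\varepsilon$, privacy at leverage $h$ in dimension $d$ requires*
$$\delta\ge p_0\Big(1-\exp\big(-\lfloor d/2\rfloor a^{2\lceil1/h\rceil}\big)\Big).$$
*If the law is purely atomic, it requires $\delta\ge p_0$ in every dimension.*

**Proof.** Use the data from Theorem 9(b), with $x_0=t(1,\dots,1)$ and $0<t\le d^{-1/2}$. Let $\mathcal A$ be the countable set of atoms of $\nu^{*N}$. Choose $t$ so that $tb\notin\mathcal A-\mathcal A$ for every nonzero atom $b$ of $\nu$. Then $t\xi_0\notin\mathcal A-\mathcal A$ almost surely on $\{\xi_0\ne0\}$.

Let $y$ be the first row of the sketch. Under $X'$, the event that $y_{2j-1}=y_{2j}\notin\mathcal A$ for some $j$ has probability zero. Under $X$, it occurs almost surely if $\xi_0\ne0$ and all $2N$ weights of some pair of coordinates equal the given atom. This proves the first bound. For a purely atomic law, use the event $y_1\notin\mathcal A$. ∎

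**Remark.** For Gaussian entries, Blocki et al. also allow rows of unbounded norm, provided that all singular values are large and one row changes by at most one. That version does not extend to uniform entries. For the $1\times1$ matrices $(w)$ and $(w+1)$, comparing supports forces $\delta\ge1/(w+1)$.

## 3. Typical regular distributions

The following representation is known (see Bobkov et al., 2014).

**Lemma 13.** *A density $f$ of bounded variation satisfies the second condition of Definition 2 with $\kappa=1$.*

**Proof.** By the coarea formula, for almost every $\lambda>0$ the set $\{f>\lambda\}$ is, up to a null set, a union of $N(\lambda)$ disjoint intervals, where $\int_0^\infty N(\lambda)\,d\lambda<\infty$. The identity $f=\int_0^\infty\mathbf 1_{\{f>\lambda\}}d\lambda$ writes $f$ as a mixture of uniform laws on these intervals. An interval of half-length $\ell$ has weight $2\ell\,d\lambda$. Hence $\mathbb E\ell^{-1}=2\int_0^\infty N(\lambda)\,d\lambda$. ∎

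**Example 1 (Uniform entries).** The uniform law on $[-\sqrt3,\sqrt3]$ is regular. Its Stein kernel is $\tau(u)=(3-u^2)/2$.

**Example 2 (Log-concave entries).** A symmetric sub-Gaussian log-concave density $f$ of variance one is bounded and unimodal, hence regular. It has the even Stein kernel $\tau(u)=f(u)^{-1}\int_u^\infty tf(t)\,dt$. For $u,t\ge0$, log-concavity gives $f(u+t)/f(u)\le f(t)/f(0)$. So $0\le\tau(u)\le(1+|u|)/(2f(0))$, and $\tau\in L^2(\nu)$.

**Example 3 (Jittered signs).** For fixed $0<a<1$, the uniform law on $\{u:1-a\le|u|\le1+a\}$ is regular after normalization. Theorems 6 and 9 apply to it, with constants depending on $a$. Exact signs fail by Proposition 12.

## 4. Proof of the one-summand bound in Theorem 5

Change basis so that $\sum_{i=1}^nx_ix_i^\top=I$ and $|x_i|^2\le h$ for all $i$. We may assume that $h$ is below a small constant and $x_0\neq0$, since otherwise $Z=0$ works. Steps 1–4 concern an arbitrary direction $x\ne0$.

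**Step 1: reduction to a cube.** Write $\xi_i=\zeta_i+\ell_iU_i$ for $i\ge1$, and call $(\zeta_i,\ell_i)_{i\ge1}$ the *labels*. Given the labels, $Y$ is a translate of $A^\top U$. Here $A$ has rows $\ell_ix_i^\top$ and $U$ is uniform on $(-1,1)^n$. By the Brunn–Minkowski inequality, its conditional density $p$ is log-concave. We take $p$ to vanish outside the interior of its bounded support.

Put $\sigma(v)=(1-v^2)/2$. For $u\in(-1,1)^n$, define
$$D(u)=\operatorname{diag}\big(\sigma(u_i)^2\big),\qquad M(u)=A^\top D(u)A,\qquad R(u)=x^\top M(u)^{-1}x.$$
Thus $R(U)=x^\top(\sum_i\rho_i^2x_ix_i^\top)^{-1}x$, where the variables $\rho_i=\ell_i\sigma(U_i)$ are i.i.d. They have a finite negative moment of order $\min\{\kappa,\frac12\}$. By Markov's inequality, there is $\Lambda\ge2$, depending only on $\nu$, such that
$$\mathbb P(\rho_i<\Lambda^{-j})\le2^{-j}\qquad(j=1,2,\dots). \tag{5}$$

**Step 2: moments of $R$.** The least eigenvalue of $M(U)$ can tend to zero as $d$ grows. Nevertheless, we claim that, averaging over the labels as well,
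$$\|R(U)\|_q\le16\Lambda^2|x|^2\qquad\text{for integers }1\le q\le\frac1{8\Lambda^2h}. \tag{6}$$
The proof corrects a residual repeatedly, as in the golfing scheme of Gross (2011). Its fresh randomness comes from revealing the sizes of the $\rho_i$ one scale at a time.

The quantity $R$ is nonincreasing in each $\rho_i$. By (5) and stochastic domination, it suffices to treat $\rho_i=\Lambda^{-N_i}$, where $N_i=\min\{j\ge1:\omega_{ij}=-1\}$ and the $\omega_{ij}$ are independent uniform signs. Set $v_0=x$ and
$$v_j=\sum_{i:\,N_i\ge j}\omega_{ij}\langle x_i,v_{j-1}\rangle x_i.$$
Almost surely $v_j=0$ for all large $j$. Both the index set and $v_{j-1}$ are determined by the signs before stage $j$. Khintchine's inequality gives $\big\||\sum_i\omega_iy_i|\big\|_{2q}^2\le2q\sum_i|y_i|^2$ for fixed vectors $y_i$. Applied conditionally, it yields
$$\big\||v_j|\big\|_{2q}\le\sqrt{2qh}\,\big\||v_{j-1}|\big\|_{2q}\le(2\Lambda)^{-j}|x|.$$

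Since $\sum_ix_ix_i^\top=I$,
$$v_{j-1}-v_j=\sum_ib_{ij}x_i,\qquad b_{ij}=\big(1-\omega_{ij}\mathbf 1_{\{N_i\ge j\}}\big)\langle x_i,v_{j-1}\rangle.$$
The coefficient $b_{ij}$ vanishes when $N_i>j$. Otherwise $\rho_i\ge\Lambda^{-j}$. Therefore
$$\Big(\sum_ib_{ij}^2/\rho_i^2\Big)^{1/2}\le2\Lambda^j|v_{j-1}|.$$
Least squares gives $R=\min\{\sum_ib_i^2/\rho_i^2:\sum_ib_ix_i=x\}$. Taking $b_i=\sum_jb_{ij}$ and using the triangle inequality,
$$\|\sqrt R\|_{2q}\le\sum_{j\ge1}2\Lambda^j(2\Lambda)^{-(j-1)}|x|=4\Lambda|x|.$$
This proves (6).

**Step 3: transport inside the cube.** Fix the labels and let $r(y)=\mathbb E[R(U)\mid Y=y]$. We show that for every $t\ne0$ and almost every $y$ with $p(y)>0$,
$$\sqrt{p(y+tx)\,p(y-tx)}\ge\big(1-4t^2r(y)\big)\,p(y). \tag{7}$$
This is a finite-step form, for the cube, of the local reverse Brunn–Minkowski inequality of Ball et al. (2003) and Artstein et al. (2004). We use the affine-scaling direction from interior-point methods:
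$$w(u)=AM(u)^{-1}x,\qquad V(u)=D(u)w(u),\qquad T_t(u)=u+tV(u).$$
It satisfies $A^\top V=x$ and $\sum_i\sigma(u_i)^2w_i^2=R$. On the open set $\Omega=\{u:4t^2R(u)<1\}$, we have
$$|tV_i|<\sigma(u_i)/2<1-|u_i|.$$
So $T_t$ maps $\Omega$ into the cube.

*Injectivity.* Suppose that $T_t(u)=T_t(\tilde u)=z$ with $u,\tilde u\in\Omega$. Then $A^\top u=A^\top\tilde u$. Since $w(u)-w(\tilde u)$ lies in the range of $A$,
$$\sum_i(u_i-\tilde u_i)\big(tw_i(u)-tw_i(\tilde u)\big)=0.$$
Now $tw_i(u)=g_i(u_i)$ and $tw_i(\tilde u)=g_i(\tilde u_i)$, where $g_i(v)=(z_i-v)/\sigma(v)^2$. The set $\{v:|z_i-v|<\sigma(v)/2\}$ contains $u_i$ and $\tilde u_i$, and it is an interval because $\sigma$ is concave. On this interval, $|\sigma'|\le1$ gives
$$g_i'(v)=-\frac{\sigma(v)+2(z_i-v)\sigma'(v)}{\sigma(v)^3}<0.$$
Every term of the sum with $u_i\ne\tilde u_i$ is therefore negative. Hence $u=\tilde u$.

*Jacobian.* Differentiation gives
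$$\nabla V=(I-DAM^{-1}A^\top)\Gamma,\qquad \Gamma=\operatorname{diag}\big(2\sigma(u_i)\sigma'(u_i)w_i\big).$$
Conjugation by $D^{1/2}$ turns this into $(I-H)\Gamma$, where $H=D^{1/2}AM^{-1}A^\top D^{1/2}$ is an orthogonal projection. The eigenvalues $\lambda_j$ are thus those of the symmetric matrix $(I-H)\Gamma(I-H)$. They are real, and $\sum_j\lambda_j^2\le\|\Gamma\|_F^2\le4R$. On $\Omega$, the Jacobians $\mathcal J_{\pm t}=\det(I\pm t\nabla V)$ are therefore positive, and
$$\mathcal J_t\mathcal J_{-t}=\prod_j(1-t^2\lambda_j^2)\ge1-4t^2R.$$

*Change of variables.* For $\varphi\ge0$, restrict the integral over the cube to $T_t(\Omega)$. This gives
$$\int\varphi(y)p(y+tx)\,dy=\mathbb E\varphi(Y-tx)\ge\mathbb E\big[\varphi(Y)\mathbf 1_\Omega(U)\mathcal J_t(U)\big].$$
The same holds for $-t$. So $p(Y\pm tx)/p(Y)\ge\mathbb E[\mathbf 1_\Omega\mathcal J_{\pm t}\mid Y]$ almost surely. By conditional Cauchy–Schwarz, the geometric mean of these two ratios is at least
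$$\mathbb E\big[(1-4t^2R)_+^{1/2}\mid Y\big]\ge1-4t^2r(Y).$$
This proves (7).

**Step 4: moments of the score.** By (6) and Fubini's theorem, the following hold for almost all labels and almost every line parallel to $x$. The product $rp$ is integrable on the line, and (7) holds almost everywhere on it for every rational $t$.

Fix such a line meeting $\{p>0\}$. Write $f(v)=p(y+vx)=e^{-W(v)}$ on the bounded open interval where $f>0$.

The function $f$ tends to zero at both endpoints. Indeed, (7) forces $r\ge1/(4t^2)$ within distance $t$ of an endpoint. A positive limit there would give $\int rf=\infty$.

Put $\Delta_t(v)=W(v+t)+W(v-t)-2W(v)$. Then (7) reads $1-e^{-\Delta_t/2}\le4t^2r$. As $t\to0$, we have $\Delta_t\to0$ locally uniformly and $\Delta_t/t^2\to W''$ as distributions. Hence $W'$ is locally absolutely continuous and
$$0\le W''\le8r.$$

Let $S=-\partial_x\log p$, which equals $W'$ on the line. Let $S_N$ be $S$ clipped to $[-N,N]$. Integrate by parts on each line, using $f'=-Sf$ and the vanishing of $f$ at the endpoints. Averaging over lines and labels gives
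$$\mathbb ES_N^{2k}\le\mathbb E\big[S\,S_N^{2k-1}\big]\le8(2k-1)\,\mathbb E\big[S_N^{2k-2}\,r\big].$$
Hölder's inequality and $N\to\infty$ yield
$$\|S^2\|_k\le16k\|r\|_k\le16k\|R\|_k. \tag{8}$$
Integration by parts also gives $\mathbb E\partial_x\varphi(Y)=\mathbb E[S\varphi(Y)]$ for smooth bounded $\varphi$ with bounded derivatives. For use in Appendix A, we record the consequence
$$|\mathbb E\partial_x\varphi(Y)|\le16\Lambda|x|\,\|\varphi(Y)\|_2\qquad\text{when }h\le1/(8\Lambda^2). \tag{9}$$

**Step 5: conclusion.** Take $x=x_0$. Let $\bar P,\bar Q$ be the versions of $P,Q$ in which the labels are also observed. On $\{p>0\}$, their density ratio is
$$L(y)=\mathbb E_{\xi_0}\,p(y-\xi_0x)/p(y).$$
Symmetry of $\xi_0$, the AM–GM inequality and (7) bound $L$ from below. Log-concavity gives $p(y-\xi_0x)\le p(y)e^{\xi_0S(y)}$, which bounds it from above. Together,
$$1-4r\le L\le e^{K^2S^2/2}. \tag{10}$$

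Put $\theta=1/(2K)$ and $q=\lfloor\theta^2/(256e\Lambda^2h)\rfloor$. We may assume $q\ge1$. By (6) and (8),
$$\mathbb E(S/\theta)^{2q}\le e^{-q},\qquad\mathbb E(16r)^q\le e^{-q}.$$
Define
$$\mathcal G_0=\{p>0,\ |S|\le\theta\},\qquad\mathcal G=\mathcal G_0\cap\{r\le1/16\}.$$
Then $\bar P(\mathcal G^c)\le2e^{-q}$. By (10), also $\bar Q(\mathcal G_0\setminus\mathcal G)\le2e^{-q}$.

It remains to bound $\bar Q(\mathcal G_0^c)$, which includes the mass outside the support of $p$. On each line from Step 4, $S$ increases continuously from $-\infty$ to $+\infty$. So $\mathcal G_0$ is an interval $[a,b]$ with $S(b)=\theta$ and $S(a)=-\theta$. Log-concavity gives $f(v)\le f(b)e^{-\theta(v-b)}$ for all $v$. After adding $\xi_0$, the mass to the right of $b$ is
$$\mathbb E\int_{b-\xi_0}^\infty f\le\frac{f(b)}\theta\,\mathbb Ee^{\theta\xi_0}\le\frac2\theta\int_b^\infty Sf.$$
The same argument applies to the left of $a$. Averaging,
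$$\bar Q(\mathcal G_0^c)\le2\,\mathbb E\big[(|S|/\theta)\mathbf 1_{\{|S|>\theta\}}\big]\le2e^{-q}.$$

Now set
$$\bar Z=(L-1)\mathbf 1_{\mathcal G}-z_0,\qquad z_0=\mathbb E_{\bar P}[(L-1)\mathbf 1_{\mathcal G}]=\bar P(\mathcal G^c)-\bar Q(\mathcal G^c).$$
On $\mathcal G$, (10) gives $|L-1|\le\max\{K^2S^2,4r\}\le\frac14$. Thus $\bar Z$ is centered and $|\bar Z|\le\frac12$. For $k\le q$, (6) and (8) give $\|\bar Z\|_k\le Ckh$. For $k>q$, the same bound follows from $|\bar Z|\le\frac12$. Moreover,
$$\bar Q-(1+\bar Z)\bar P=\bar Q|_{\mathcal G^c}-\bar P|_{\mathcal G^c}+z_0\bar P,$$
so the total variation error is at most $6e^{-q}\le Ce^{-c/h}$. Finally, take $Z=\mathbb E_{\bar P}[\bar Z\mid Y]$, which removes the labels and preserves all these bounds. ∎

## 5. Application to cut and second-moment queries

Let $w=\lceil C(\sqrt{m\log(1/\delta)}+\log(1/\delta))/\varepsilon\rceil$. We consider two ways of forming $X$.

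- *Cuts.* Take a graph on $d\ge2w$ vertices with edge weights $a_{uv}\in[0,1]$. As in Blocki et al. (2012), replace the weight of every pair by $w/d+(1-w/d)a_{uv}$. Let $X$ be the weighted edge–vertex incidence matrix. Neighboring inputs differ in one edge weight.
- *Second moments.* Take records of norm at most one in $\mathbb R^d$, and append $w$ copies of each basis vector. Neighboring inputs differ in one record.

**Proposition 14.** *Let $\nu$ be regular, and let $s=m$ or $s\ge C(m/w)\log(dm/\delta)$. In both settings, releasing $\Pi X$ is $(\varepsilon,\delta)$-differentially private. For each fixed $v$ and $t>0$, with probability at least $1-2e^{-t}-\delta$,*
$$\big||\Pi Xv|^2-|Xv|^2\big|\le C\Big(\sqrt{t/m}+t/m\Big)|Xv|^2.$$

**Proof.** For graphs, the rows have squared norm at most two, and $X^\top X\succeq wI$ on the row space $\mathbf 1^\perp$. For second moments, the rows have norm at most one, and $X^\top X\succeq wI$. So $\operatorname{lev}(X)\le h:=2/w$ in both cases.

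Neighboring matrices become equal when the differing row is set to zero. Apply Theorem 6 or 9 to each of them with parameters $(\varepsilon/2,\delta/3)$. Privacy follows because $(1+e^{1/2})/3\le1$.

For accuracy, let $u=Xv/|Xv|$, so that $u_i^2\le h$. By the scalar Chernoff bound, every bucket receives total mass $\sum u_i^2\le2/B$, except with probability $me^{-1/(3hB)}\le\delta$. For $B=1$ this holds surely. Given such bucket choices, the $m$ coordinates of $\Pi u$ are independent and $K\sqrt{2/m}$-sub-Gaussian, and their variances sum to one. Apply Bernstein's inequality to their squares (Vershynin, 2018, Theorem 2.8.1). ∎

For a vertex set $\mathcal S$, we have $|X\mathbf 1_{\mathcal S}|^2=(1-w/d)\operatorname{cut}(\mathcal S)+w|\mathcal S|(d-|\mathcal S|)/d$. Taking $m$ of order $t/\eta^2$ gives an estimate of the cut with error $O(\eta\operatorname{cut}(\mathcal S)+\eta w|\mathcal S|)$. As with Gaussian entries, the additive term does not depend on the number of vertices.

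## 6. Conclusion

For data of bounded leverage, the privacy of a JL transform does not depend on its entries being Gaussian. Every regular law attains the Gaussian condition in every dimension, and regular log-concave laws attain the Gaussian limit curve. Atoms destroy the dimension-free guarantee, and sparsity introduces exactly a logarithm of the dimension.

Like the Gaussian analysis, these results assume exact sampling from a continuous law. They leave open constructions whose columns are constrained to a sphere, and whether Theorem 10 needs a Stein kernel.

## Appendix A. Proof of universality in Theorem 10

We first sharpen the second moment bound in Theorem 5.

**Lemma 15.** *If $\nu$ also has a Stein kernel in $L^2(\nu)$, the function in Theorem 5 satisfies $\mathbb E_PZ^2\le(1+o(1))h^2/2$ as $h\to0$, uniformly in $n$, $d$ and the vectors.*

**Proof.** Assume $G=I$. We use Corollary 1.5 of Marcus et al. (2015). It states that vectors with $\sum_ix_ix_i^\top=I$ and $|x_i|^2\le h$ can be partitioned into $J$ groups whose matrices $G_j=\sum_{i\text{ in group }j}x_ix_i^\top$ have norm at most $(J^{-1/2}+h^{1/2})^2$.

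Since $\sum_jG_j=I$, all eigenvalues of every $G_j$ are $(1+o(1))/J$ for fixed $J\ge4$. Let $Y_j$ be the part of $Y$ from group $j$. Test functions $\varphi$ below are smooth and bounded, with bounded derivatives.

**Step 1: a sharp first-derivative bound.** We show that the constant $16\Lambda$ in (9) can be replaced by $1+o(1)$. Stein kernels were used to bound Fisher information after Gaussian smoothing by Nourdin et al. (2014). Here the first group supplies the smoothing.

For a direction $x$, put $v=(I-G_1)^{-1}x$ and
$$e=\sum_{i\text{ outside group }1}(\tau(\xi_i)-1)\langle v,x_i\rangle x_i.$$
Since $\mathbb E\tau(\xi)=1$, independence gives $\mathbb E|e|^2\le Ch|x|^2$. The Stein identity gives
$$\mathbb E\partial_x\varphi(Y)=\mathbb E\big[\langle v,Y-Y_1\rangle\varphi(Y)\big]-\mathbb E\langle e,\nabla\varphi(Y)\rangle.$$
Bound the first term by Cauchy–Schwarz. For the second, condition on the weights outside group 1, which fixes $e$. Apply (9) to $Y_1$ after changing basis by $G_1^{-1/2}$, and then use Cauchy–Schwarz. For small $h$ this yields
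$$|\mathbb E\partial_x\varphi(Y)|\le\Big((1-2/J)^{-1/2}+C\sqrt{Jh}\Big)|x|\,\|\varphi(Y)\|_2.$$
Let $h\to0$ and then $J\to\infty$.

**Step 2: an off-diagonal form for the second derivative.** Fix $J\ge4$ again and take $x=x_0$. Apply Step 1 to each $Y_j$. By the Riesz representation theorem, there are functions $S_j$ of $Y_j$ such that
$$\mathbb E\partial_x\varphi(Y_j)=\mathbb E[S_j\varphi(Y_j)],\qquad\mathbb ES_j^2\le(1+o(1))Jh.$$
They are independent, and taking $\varphi=1$ shows that they are centered.

Let $\psi(t)=\mathbb E\varphi(Y+tx)$. Moving each derivative onto a different group gives
$$\psi''(0)=\mathbb E[\Psi\varphi(Y)],\qquad\Psi=\frac1{J(J-1)}\sum_{j\ne k}S_jS_k,$$
and
$$\psi^{(4)}(t)=\mathbb E[S_1S_2S_3S_4\,\varphi(Y+tx)].$$
The products $S_jS_k$ with $j<k$ are orthogonal, so
$$\mathbb E\Psi^2\le(1+o(1))\frac{2J}{J-1}h^2.$$

If $|\varphi|\le1$, the identity for $S_1$, applied to $\varphi^2$, gives
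$$\mathbb E\varphi(Y+tx)^2\le\mathbb E\varphi(Y)^2+|t|\,\|S_1\|_2.$$
Expand $\psi(\xi_0)$ to third order with a fourth-order remainder. The odd terms have mean zero. Hence
$$|\mathbb E_Q\varphi-\mathbb E_P\varphi|\le\tfrac12\|\Psi\|_2\|\varphi\|_{L^2(P)}+C_Jh^2\big(\|\varphi\|_{L^2(P)}+h^{1/4}\big).$$
Approximation in $L^2(P+Q)$ extends this to all measurable $\varphi$ with $|\varphi|\le1$.

Take $\varphi=Z$. By Theorem 5, $\mathbb E_QZ-\mathbb E_PZ=\|Z\|_2^2+O(e^{-c/h})$ and $\|Z\|_2\le Ch$. Therefore
$$\|Z\|_2^2\le\tfrac12\|\Psi\|_2\|Z\|_2+o(h^2),$$
so $\|Z\|_2\le\frac12\|\Psi\|_2+o(h)$. Let $h\to0$ and then $J\to\infty$. ∎

**Proof of Theorem 10.** In both cases of the theorem, $hB\to0$. Apply Lemma 8 with $\gamma=(hB\log(dm))^{1/4}$ in the sparse case, and with any $\gamma\to0$ in the dense case. The total variation error of one block is then $o(1/m)$. So we may replace $Q^{\otimes s}$ by $((1+Z)P)^{\otimes s}$ at a total variation cost of $o(1)$.

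*Upper bound.* Take any sequence of admissible pairs $X,X'$. In the proof of Lemma 8, the $Z_k$ are conditionally independent and centered, and good buckets have parameter $(1+o(1))hB$. Lemma 15 and Jensen's inequality give
$$s\,\mathbb EZ^2\le(1+o(1))\frac sB\cdot\frac{(hB)^2}2=\mu^2+o(1).$$
Pass to a subsequence on which $s\,\mathbb EZ^2\to\mu_1^2$, where $0\le\mu_1\le\mu$. The exponential moment bound at $\lambda=\pm c/(h\sqrt B)$ gives
$$s\,\mathbb E|Z|^3\le Cs(h\sqrt B)^3=Cmh^2\cdot h\sqrt B\to0.$$

Let $Z^{(1)},\dots,Z^{(s)}$ be the independent copies belonging to the blocks, and put $L=\prod_b(1+Z^{(b)})$. We have $\log(1+z)=z-z^2/2+O(|z|^3)$ on $[-\frac12,\frac12]$. Lyapunov's theorem for $\sum_bZ^{(b)}$ and Chebyshev's inequality for $\sum_b(Z^{(b)})^2$ give
$$\log L\Rightarrow N(-\mu_1^2/2,\mu_1^2)\qquad\text{under }P^{\otimes s}.$$
The least values of $\delta$ in the two directions of (1) are, up to $o(1)$,
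$$1-\mathbb E\min\{L,e^\varepsilon\}\qquad\text{and}\qquad\mathbb E(1-e^\varepsilon L)_+.$$
Both involve bounded continuous functions of $L$, and both converge to $\delta_{\mu_1}(\varepsilon)$, with $\delta_0=0$. Since $\delta_{\mu_1}(\varepsilon)\le\delta_\mu(\varepsilon)$, we obtain $\limsup\delta^*(\varepsilon)\le\delta_\mu(\varepsilon)$.

*Lower bound.* It suffices to exhibit data for which $\mu_1=\mu$. Let $N=\lceil1/h\rceil$, and let $X$ consist of $N+1$ copies of $e_1$. Let $T$ be the sum of squares of the entries of one unscaled block. Then $\mathbb E_PT=N$, $\mathbb E_QT=N+1$, and
$$\operatorname{Var}_PT=N\operatorname{Var}(\xi^2)+\frac{2N(N-1)}B=(2+o(1))\frac{N^2}B.$$
The same asymptotic variance holds under $Q$. Put $\widetilde Q=(1+Z)P$. By Cauchy–Schwarz and $N^2=O(m)$,
$$\Big|\int(T-N)\,d(Q-\widetilde Q)\Big|\le\Big(2\,\mathrm{TV}(Q,\widetilde Q)\int(T-N)^2\,d(Q+\widetilde Q)\Big)^{1/2}=o(1).$$
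Hence $\mathbb E_P[Z(T-N)]=1-o(1)$. A second application of Cauchy–Schwarz gives
$$s\,\mathbb EZ^2\ge(1-o(1))\frac{sB}{2N^2}=\mu^2-o(1).$$
So $\mu_1=\mu$ for these data, and $\delta^*(\varepsilon)\to\delta_\mu(\varepsilon)$. ∎
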